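# The price of coupling parameter variation and noise: How conservative is the biquadratic test in data-driven LPV control?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven stability tests for *linear parameter-varying* (LPV) systems face two uncertainties: the scheduling signal, which varies, and the plant, which is fixed but obscured by noise. We ask how much decay rate such tests lose, and whether the two losses simply multiply. We consider discrete-time affine systems with arbitrarily fast scheduling, persistently exciting data and a quadratic noise bound. For $n$ states and a fixed number of scheduling variables, either uncertainty alone costs a factor that is bounded in $n$. We prove that together they cost a worst-case factor of exact order $n/\log n$. The upper bound is a converse theorem for the biquadratic test of Verhoek, Eising, Dörfler and Tóth. The lower bound uses a weighted energy bound on the noise, and applies to every Lyapunov function of state and scheduling that is shared by all systems compatible with the data. We also show that, for a given affine gain, the biquadratic and constant-matrix tests certify the same rate on exact data. On noisy data their rates differ by at most $\sqrt2$, which is sharp in both directions.

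## I. Introduction

Noisy measurements determine a set of systems, and a controller designed from them must work for the whole set. This is the viewpoint of *data-informativity* [3]. For *linear time-invariant* (LTI) systems it leads to *linear matrix inequalities* (LMIs), provided that all compatible systems share one Lyapunov function [4]. Miller and Sznaier [2] extended the approach to LPV systems with a constant Lyapunov matrix. Verhoek, Eising, Dörfler and Tóth [1] then proposed a test based on *biquadratic* forms, with the aim of decoupling parameter variation from noise. They report an example in which it succeeds while the test of [2] fails.

Decoupling has a quantitative meaning. A test certifies a decay rate that is worse than the true one by some factor. If the two uncertainties could be treated separately, this factor would be controlled by the factors lost to each of them alone. We determine whether that is so.

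Existing bounds do not settle the matter. For switched systems, quadratic Lyapunov functions lose at most the square root of the dimension [6] or of the number of modes [7], and richer classes lose arbitrarily little [8]. These results allow the matrix to be chosen anew at each step, whereas the unknown plant never changes. The distinction between constant and time-varying uncertainty is classical [9], [10], and the conservatism of shared Lyapunov functions was studied for LTI data in [5]. To our knowledge, its size has not been determined for LPV data.

With $n$ states and $n_p$ scheduling variables, and under Assumption 1 below, our contributions are:

- **C1.** For a given affine gain, the rates certified by the biquadratic and constant-matrix tests are within a sharp factor $\sqrt2$ of each other. Neither test implies the other, and for a known model they coincide.
- **C2.** For $n\ge2$, both tests lose at most a factor $2000\sqrt{1+n_p}\;n/\ln n$.
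- **C3.** For $n\geq6$ and $n_p\ge1$, there are data for which every compatible system decays with rate at most $9\ln n/n$, yet no shared Lyapunov function $V(x,p)$ exists under any state feedback.

Section II states the problem and Section III describes the sets of compatible systems. Sections IV, V and VI prove C1, C2 and C3, and Section VII concludes. Two lemmas on power series are proved in the Appendix.

*Notation.* Matrices are real, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the spectral norm. We write $\preceq$ for the semidefinite order, $\otimes$ for the Kronecker product and $e_i$ for the standard basis vectors. Throughout, $m:=1+n_p$.

## II. Preliminaries

### A. System definition

As in [1], the data come from
$$x_{k+1}=\mathcal AL_{p_k}x_k+Bu_k+w_k,\qquad L_p:=\ell(p)\otimes I_n,\quad \ell(p):=\begin{bmatrix}1\\p\end{bmatrix},\tag{1}$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^{n_u}$. The signal $p_k$ varies arbitrarily in a compact convex set $\mathbb P\subset\mathbb R^{n_p}$ with nonempty interior. The LTI case is $n_p=0$.

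Let $\Phi$, $X_+$ and $W_-$ have the columns $(L_{p_k}x_k;u_k)$, $x_{k+1}$ and $w_k$, for $0\le k<N_d$. The noise model is
$$\begin{bmatrix}I&W_-\end{bmatrix}\Pi\begin{bmatrix}I&W_-\end{bmatrix}^\top\succeq0.\tag{2}$$
We call it a *weighted energy bound* if $\Pi=\operatorname{blkdiag}(\Omega,-S)$ with $\Omega,S\succ0$.

**Assumption 1.** *The matrix $\Phi$ has full row rank, $\Pi_{22}\prec0$, and the actual noise satisfies (2).*

The set $\Sigma$ of *compatible systems* consists of all $\Theta=[\mathcal A\ \ B]$ for which $W_-=X_+-\Theta\Phi$ satisfies (2).

### B. Problem statement

An affine gain $u_k=\mathcal KL_{p_k}x_k$ gives the undisturbed closed loops $x_{k+1}=ML_{p_k}x_k$, where
$$M\in\mathcal M:=\{\mathcal A+B\mathcal K:[\mathcal A\ \ B]\in\Sigma\}.$$
The decay rate that the data actually guarantee is
$$\rho:=\sup_{M\in\mathcal M}\ \lim_{k\to\infty}\ \max_{p_1,\dots,p_k\in\mathbb P}\|ML_{p_k}\cdots ML_{p_1}\|^{1/k}.\tag{3}$$
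Note that all factors contain the same $M$.

Let $\gamma_S$ and $\gamma_B$ be the infima of those $\gamma>0$ for which some $X\succ0$, respectively $F\succ0$, satisfies
$$ML_pXL_p^\top M^\top\preceq\gamma^2X\quad\text{for all }M\in\mathcal M,\ p\in\mathbb P,\tag{4}$$
$$L_pMFM^\top L_p^\top\preceq\gamma^2F\quad\text{for all }M\in\mathcal M,\ p\in\mathbb P.\tag{5}$$
The condition $\gamma_S<1$ is the shared constant-matrix test of [2], restricted to affine gains. The condition $\gamma_B<1$ is the biquadratic test [1, Lem. 1], with $V(x,p)=x^\top L_p^\top F^{-1}L_px$. For polytopic $\mathbb P$, the synthesis LMIs of [1], with separate multipliers at each vertex, are feasible exactly when $\gamma_B<1$ for some $\mathcal K$ [1, Thm. 1, Cor. 1].

Clearly $\rho\le\min(\gamma_S,\gamma_B)$. Our problem is to find how far apart the three rates can be.

All three rates grow with $\mathcal M$ and scale linearly with it. A strict upper bound on $\gamma_S$ or $\gamma_B$ persists on a neighborhood of a compact $\mathcal M$. We also use that, for $X\succ0$,
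$$GXG^\top\preceq\gamma^2X\iff G^\top X^{-1}G\preceq\gamma^2X^{-1}.\tag{6}$$

## III. Matrix balls of compatible systems

A *matrix ball* is a set $\{C+D\Delta E:\|\Delta\|\le1\}$. By polar decomposition, it is unchanged if $D$ and $E$ are replaced by $(DD^\top)^{1/2}$ and $(E^\top E)^{1/2}$. Under Assumption 1, $\Sigma$ is a matrix ball [4, Thm. 3.3], and hence so is $\mathcal M$.

**Lemma 1.** *Let $\mathcal M=\{C+D\Delta E\}$ be a matrix ball, let $F\succeq0$, and put $X_F:=CFC^\top+\|EFE^\top\|DD^\top$. Then, for all $y$,*
$$y^\top X_Fy\le\max_{M\in\mathcal M}y^\top MFM^\top y\le2\,y^\top X_Fy.$$

*Proof.* Write $F^{1/2}M^\top y=a+h$ with $a=F^{1/2}C^\top y$. As $\Delta$ varies, $h$ ranges over a symmetric set whose largest norm is $t=\|EFE^\top\|^{1/2}|D^\top y|$. The identity $|a+h|^2+|a-h|^2=2|a|^2+2|h|^2$ places $\max|a+h|^2$ between $|a|^2+t^2$ and twice that number. ∎

The next lemma turns examples of balls into examples of data.

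**Lemma 2.** *Let $\Sigma_0\subset\mathbb R^{n\times(mn+n_u)}$ be a matrix ball and $\mathcal O\supset\Sigma_0$ an open set. There are a single trajectory and a weighted energy bound that satisfy Assumption 1 and give $\Sigma_0\subset\Sigma\subset\mathcal O$.*

*Proof.* Write $\Sigma_0=\{\Theta_0+D\Delta E\}$, and put $D_\epsilon=(DD^\top+\epsilon I)^{1/2}$ and $E_\epsilon=(E^\top E+\epsilon I)^{1/2}$. Then $\|D_\epsilon^{-1}D\|<1$ and $\|EE_\epsilon^{-1}\|<1$. Fix a small $\epsilon>0$. For all $\Theta$ close enough to $\Theta_0$, the ball $\{\Theta+D_\epsilon\Delta E_\epsilon\}$ contains $\Sigma_0$ and lies in $\mathcal O$.

The vectors $(L_px;u)$ span $\mathbb R^{mn+n_u}$, so we can choose $N_d=mn+n_u$ samples that make $\Phi$ invertible. With any final state, they form a noise-free trajectory of the system $X_+\Phi^{-1}$. Keep $x_0$ and the signals $u$ and $p$, and simulate $\Theta$ instead. Then $\det\Phi$ is a polynomial in $\Theta$ that is not identically zero. Choose $\Theta$ near $\Theta_0$ with $\det\Phi\ne0$.

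Take $\Omega=D_\epsilon^2$ and $S=(\Phi^\top E_\epsilon^2\Phi)^{-1}$. A system $\Theta'$ is then compatible exactly when $\|D_\epsilon^{-1}(\Theta'-\Theta)E_\epsilon^{-1}\|\le1$. ∎

We apply Lemma 2 to sets $\Sigma_0=\{[M\ \ 0]:M\in\mathcal M_0\}$. In that case $\mathcal M\supset\mathcal M_0$ for every gain, and $\mathcal M$ is as close to $\mathcal M_0$ as we wish for $\mathcal K=0$.

## IV. Biquadratic versus constant Lyapunov matrices

**Theorem 1.** *Let Assumption 1 hold and fix an affine gain. Then*
$$\gamma_S/\sqrt2\le\gamma_B\le\sqrt2\,\gamma_S,$$
*and $\gamma_B=\gamma_S$ if $\mathcal M$ is a singleton. Neither constant can be improved, even for $n_p=1$ and $n\le2$, and even if each rate is minimized over the gain.*

*Proof.* Let (5) hold. The lower bound of Lemma 1, applied to the vectors $L_p^\top y$, gives $L_pX_FL_p^\top\preceq\gamma^2F$. Let $\gamma'>\gamma$. For small $\epsilon>0$, the matrix $X=X_F+\epsilon I$ satisfies $L_pXL_p^\top\preceq\gamma'^2F$ on $\mathbb P$. The upper bound of Lemma 1 now gives
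$$ML_pXL_p^\top M^\top\preceq\gamma'^2MFM^\top\preceq2\gamma'^2X.$$
Hence $\gamma_S\le\sqrt2\gamma_B$. For a singleton, $X_F=MFM^\top$ and the factor 2 is absent.

This argument uses only that $\mathcal M$ is a ball and that the $L_p$ are bounded. By (6), replacing $(M,L_p)$ with $(M^\top,L_p^\top)$ interchanges (4) and (5). The reverse inequalities follow.

For sharpness, let $\mathbb P=[0,1]$ and $\delta\in[-1,1]$.

*(a)* Let $n=2$ and $M^\delta=[1\ \ \delta]^\top c$, where the row $c$ is defined by $cL_p=[1-p\ \ \ p]$. With $P=c^\top c+\epsilon I$,
$$M^{\delta\top}L_p^\top PL_pM^\delta\preceq\big((1-p+p\delta)^2+4\epsilon\big)c^\top c\preceq(1+4\epsilon)P,$$
so $\gamma_B\le1$.

At $p\in\{0,1\}$ and $\delta=\pm1$, condition (4) reads $X_{ii}\,[1\ \ {\pm1}]X^{-1}[1\ \ {\pm1}]^\top\le\gamma^2$ for $i=1,2$. Averaging these four inequalities gives $\gamma^2\ge\frac12\operatorname{tr}X\operatorname{tr}X^{-1}\ge2$. Thus $\gamma_S\ge\sqrt2$.

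*(b)* Let $n=1$ and $M^\delta L_p=1-p+p\delta$, so that $\gamma_S=1$. The matrices $L_pM^\delta$ are simultaneously similar to $[1-p\ \ \ p]^\top[1\ \ \delta]$. These are the transposes of the closed-loop matrices in (a), so $\gamma_B\ge\sqrt2$ by (6).

Lemma 2 transfers both examples to data. The lower bounds then hold for every gain, and the upper bounds hold for $\mathcal K=0$ up to an arbitrarily small error. ∎

The rank-one matrices above are a variant of the example in [6].

**Remark 1 (On what the test certifies).** Apply the singleton case to each $M\in\mathcal M$. Whenever the biquadratic test succeeds, every compatible closed loop has a quadratic Lyapunov function that does *not* depend on the scheduling. Any advantage of the test thus comes from an implicit dependence on the unknown system, through $MFM^\top$. This statement concerns the sufficient condition (5), not the class of all biquadratic functions.

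**Remark 2 (On a case where the test loses).** Take $n=1$, $n_u=0$, $\mathbb P=[0,1]$, the data $x=(64,48,36,27,0)$ and $p=(0,0,0,1)$, and the bound $\sum w_k^2\le441$. With $a(p)=\mathcal AL_p$, compatibility means
$$7696\,\big(a(0)-\tfrac34\big)^2+729\,a(1)^2\le441.$$
Hence $\gamma_S<0.99$. This set contains $\frac34$ times the ball in (b), so $\gamma_B>1.06$.

## V. A converse theorem for data-driven LPV synthesis

### A. Reduction to scalar series

For $N=[N_1\ \cdots\ N_m]$ with blocks of $n$ columns, put $\mathcal T_N(X):=\sum_iN_iXN_i^\top$. Call $N\in\mathbb R^{n\times mn}$ *mean-square stable* if $\mathcal T_N(X)\prec X$ for some $X\succ0$. The first step adapts an argument of [7].

**Lemma 3.** *There is $H\succ0$, depending only on $\mathbb P$, such that for every $\lambda>\sqrt m\rho$ the ball $\mathcal N:=\lambda^{-1}\mathcal M(H^{1/2}\otimes I)$ has the following properties.*

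*(i) Every $N\in\mathcal N$ is mean-square stable.*

*(ii) If one $X\succ0$ satisfies $\mathcal T_N(X)\preceq\kappa^2X$ for all $N\in\mathcal N$, then $\gamma_S,\gamma_B\le\kappa\lambda$.*

*Proof.* The compact set $\ell(\mathbb P)$ spans $\mathbb R^m$. The Kiefer–Wolfowitz theorem [11] therefore gives finitely many points $p^j\in\mathbb P$ and weights $\nu_j\ge0$ with $\sum\nu_j=m$ such that
$$H:=\sum_j\nu_j\ell(p^j)\ell(p^j)^\top\succeq\ell(p)\ell(p)^\top\quad\text{for all }p\in\mathbb P.$$
If $N$ corresponds to $M$, then
$$\lambda^2\mathcal T_N(X)=M(H\otimes X)M^\top=\sum_j\nu_jML_{p^j}XL_{p^j}^\top M^\top.$$
By (3), $\mathcal T_N^k(I)$ decays geometrically, and $X=\sum_{k\ge0}\mathcal T_N^k(I)$ proves (i).

For (ii), put $F=H\otimes X$. Then $L_pXL_p^\top\preceq F$ and $MFM^\top\preceq(\kappa\lambda)^2X$. Composing these in either order gives (4) and (5). ∎

Write $\mathcal N=\{C+D\Delta E\}$ with $D\in\mathbb R^{n\times n}$, and define
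$$\mu_k:=\|\mathcal T_E\mathcal T_C^{k-1}(DD^\top)\|^{1/2}.$$

**Lemma 4.** *If $\theta\ge1$ and $\mu_k\le\theta^k$ for all $k\ge1$, then $\gamma_S,\gamma_B\le2\theta\lambda$.*

*Proof.* Let $\tau=2\theta^2$ and $X=\sum_{k\ge0}\tau^{-k}\mathcal T_C^k(DD^\top+\epsilon I)$. The sum converges because $C$ is mean-square stable. We have $X\succ DD^\top$ and
$$\mathcal T_C(X)\preceq\tau(X-DD^\top),\qquad\|\mathcal T_E(X)\|\le\sum_{k\geq0}\tau^{-k}\theta^{2k+2}+O(\epsilon)=\tau+O(\epsilon).$$
Lemma 1 with $F=I\otimes X$ gives $\mathcal T_N(X)\preceq(4\theta^2+O(\epsilon))X$ on $\mathcal N$. Apply Lemma 3(ii) and let $\epsilon\to0$. ∎

To estimate $\mu_k$, we use real formal power series $f=\sum_\alpha f_\alpha z^\alpha$ in noncommuting variables $z_1,\dots,z_m$, indexed by words $\alpha$ (see [12] for background). Let $f_\emptyset$ be the constant term and $f_{[k]}$ the homogeneous part of degree $k$. Put
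$$|f|^2:=\sum_\alpha f_\alpha^2,\qquad\|f\|_r:=\sum_{k\ge0}r^k|f_{[k]}|.$$
Since $|f_{[k]}h|=|f_{[k]}|\,|h|$, the norm $\|\cdot\|_r$ is submultiplicative. For a block row $N$, write $N(z):=\sum_iz_iN_i$.

Given unit vectors $v$ and $y$, set $b=Dv$, $c=y^\top E$ and
$$g:=c(z)(I-C(z))^{-1}b.\tag{7}$$
For $|\delta|\le1$, the matrix $C+\delta bc$ lies in $\mathcal N$ and is therefore mean-square stable. Moreover, $|g_{[k]}|^2=y^\top\mathcal T_E\mathcal T_C^{k-1}(bb^\top)y$. Summing over an orthonormal basis of vectors $v$ gives
$$\mu_k\le\sqrt n\,\max_{v,y}|g_{[k]}|.\tag{8}$$

### B. Each uncertainty alone

The following baseline rests on known ideas, namely [7] and the conformal mapping argument for gain margins [13].

**Proposition 1.** *Let Assumption 1 hold. If $\mathcal M$ is a singleton, then $\gamma_S,\gamma_B\le\sqrt m\,\rho$. If $n_p=0$, then $\gamma_S,\gamma_B\le5\rho$.*

*Proof.* The first claim is Lemma 3 with $\kappa=1$.

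If $m=1$, then $g$ is an ordinary rational function with $g(0)=0$, and $\mu_k=\|EC^{k-1}D\|=\max_{v,y}|g_{[k]}|$. For $\delta\in[-1,1]$,
$$1-\delta g(z)=\frac{\det(I-z(C+\delta bc))}{\det(I-zC)}$$
has no zeros or poles in the unit disc. So $g$ maps the disc into $\mathbb C\setminus\{t\in\mathbb R:|t|\ge1\}$, which is the conformal image of the disc under $2z/(1+z^2)$.

Schwarz's lemma gives $|g(z)|\le1$ for $|z|\le\sqrt2-1$, and Cauchy's estimate gives $\mu_k\le(1+\sqrt2)^k$. Apply Lemma 4 and let $\lambda\downarrow\rho$. ∎

### C. Both uncertainties together

For $m\ge2$, stability for every constant $\delta$ no longer bounds $g$ independently of $n$. Two lemmas, proved in the Appendix, replace Schwarz's lemma.

**Lemma 5.** *If $C$ and $C+bc$ are mean-square stable, then the series (7) satisfies $\|(1-g)^{-1}\|_{1/2}\le e^{4n+2}$.*

**Lemma 6.** *Let $g$ be a scalar series with $g_\emptyset=0$ and $\sum_{j\ge0}\|g^j\|_1^2\le2^J$, where $J$ is an integer. Then $\|g\|_r\le r(1-r)^{-2J-3}$ for $0<r<1$.*

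Together they give a bound of the form $re^{O(nr)}$, which stays small up to $r$ of order $\ln n/n$. This is where the logarithm comes from.

**Theorem 2.** *Let Assumption 1 hold and let $n\ge2$. For every affine gain,*
$$\max(\gamma_S,\gamma_B)\le2000\,\sqrt{1+n_p}\ \frac n{\ln n}\ \rho.$$

*Proof.* Fix $\lambda>\sqrt m\rho$ and a series (7). The degree-$k$ part of $(1-\delta g)^{-1}$ is $\sum_{j=0}^k\delta^j(g^j)_{[k]}$. By Lemma 5, applied with $\delta c$ in place of $c$, its norm is at most $2^ke^{4n+2}$ for $\delta\in[-1,1]$.

By Bernstein's inequality, a polynomial of degree at most $k$ that is bounded by 1 on $[-1,1]$ is bounded by $(1+\sqrt2)^k$ on the complex unit disc. The same bound then holds for its coefficients. Pairing with unit vectors extends this to vector coefficients, so
$$|(g^j)_{[k]}|\le5^ke^{4n+2}.$$
Also, $(g^j)_{[k]}=0$ for $k<j$. Hence $\tilde g(z):=g(z/10)$ satisfies $\|\tilde g^j\|_1\le2^{1-j}e^{4n+2}$, and
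$$\sum_{j\ge0}\|\tilde g^j\|_1^2\le\tfrac{16}3e^{8n+4}\le2^{12n+8}.$$
Lemma 6 now gives $\|g\|_{r/10}\le r(1-r)^{-24n-19}$.

Choose $r=\ln n/(100n)$. Since $24n+19\le34n$ and $-\ln(1-r)\le1.01r$,
$$\sqrt n\,\|g\|_{r/10}\le\sqrt n\;r\,n^{0.35}=\frac{\ln n}{100\,n^{0.15}}<1.$$
By (8), $\mu_k\le\theta^k$ with $\theta=10/r=1000\,n/\ln n$. Apply Lemma 4 and let $\lambda\downarrow\sqrt m\rho$. ∎

**Remark 3 (On synthesis).** Let $\mathbb P$ be a polytope. If some affine gain achieves $\rho<\ln n/(2000\sqrt m\,n)$, then the LMIs of both [1] and [2] are feasible. This threshold does not depend on the data, the noise level or the shape of $\mathbb P$. We have not optimized the constant.

## VI. Example

We now show that the order $n/\ln n$ cannot be improved, whatever the form of the shared Lyapunov function. For $n\ge6$, let
$$d:=\lfloor n/2\rfloor-1,\qquad\chi_n:=\max_{1\le k\le d}\binom dk^{1/(k+1)}.$$
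For instance, $\chi_6=\sqrt2$, $\chi_{20}>3.3$ and $\chi_{100}>11.6$.

In general, $\chi_n>n/(9\ln n)$. This is clear for $n=6,7$. For $n\ge8$ we have $d\ge\max(3,n/3)$, and $k=\lfloor\ln d\rfloor$ gives
$$\chi_n\ge(d/k)^{k/(k+1)}\ge\frac dk\,d^{-1/(k+1)}\ge\frac d{e\ln d}>\frac n{9\ln n}.$$

**Theorem 3.** *Let $n\ge6$, $n_p\ge1$ and $\lambda>1/\chi_n$, and let $\mathbb P$ and $n_u$ be arbitrary. There are a single trajectory and a weighted energy bound, satisfying Assumption 1, with the following properties.*

*(i) For $\mathcal K=0$, each compatible system has its own constant Lyapunov matrix certifying a rate below $\lambda$. In particular, $\rho\le\lambda$.*

*(ii) For no feedback $u=K(x,p)$ is there a function $V(x,p)$, bounded above and below by class-$\mathcal K$ functions of $|x|$, that is nonincreasing along all compatible closed loops and all scheduling sequences. In particular, $\gamma_S,\gamma_B\ge1$ for every gain.*

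*Proof.* Let $q=q(p)$ be an affine function mapping $\mathbb P$ onto $[0,1]$. On $\mathbb R^{d+1}$, let $Z$ be the nilpotent shift $Ze_i=e_{i+1}$, and let $a=\big(\binom d0,\dots,\binom dd\big)^\top$. For $\delta\in[-1,1]$, consider the system with state $(\xi,\zeta)$ given by
$$\begin{aligned}\xi^+&=(1-q)Z\xi+\delta\,e_1v,\\ \zeta^+&=(1-q)Z\zeta+e_1v,\end{aligned}\qquad v:=q\,a^\top\xi-(1-q)\,a^\top Z\zeta.\tag{9}$$
If $n$ is odd, append a state that is mapped to zero. The system is affine in $p$, and its coefficient matrix has the form $M^\delta=C+\delta bc$. These matrices form a ball.

*Constant $\delta$.* Put $\eta=\xi-\delta\zeta$ and $U=(I-e_1a^\top)Z$. Then
$$\eta^+=(1-q)Z\eta,\qquad\zeta^+=\big((1-q)U+q\delta\,e_1a^\top\big)\zeta+q\,e_1a^\top\eta.$$
The companion matrix $U$ has characteristic polynomial $t(t+1)^d$, and $a^\top U=0$. So $\ker a^\top$ is invariant under $U$, and $-1$ is the only eigenvalue there.

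The subspaces $\{\eta=0,\ a^\top\zeta=0\}\subset\{\eta=0\}$ are invariant under the dynamics. On the first subspace and the two successive quotients, the dynamics act as $(1-q)U$, $q\delta$ and $(1-q)Z$.

Hence one basis of the $(\eta,\zeta)$-space makes all these matrices upper triangular, with diagonal entries in $\{q-1,\ q\delta,\ 0\}$. The remaining entries are uniformly bounded, and a diagonal similarity makes them arbitrarily small. For each $\delta$, a constant Lyapunov matrix thus certifies any rate above 1.

*Varying $\delta$.* Let $k$ attain the maximum defining $\chi_n$, and start at $\xi=\zeta=e_1$. After $k$ steps with $q=\delta=0$, we have $\xi=e_{k+1}$. One step with $q=\delta=1$ then gives $\xi=\zeta=\binom dke_1$. Repeating this cycle produces growth at rate $\chi_n$.

*Data.* Choose $\lambda'\in(1/\chi_n,\lambda)$, and apply Lemma 2 to $\Sigma_0=\{[\lambda'M^\delta\ \ 0]\}$. Take for $\mathcal O$ the open set of all $[\mathcal A\ \ B]$ such that a constant Lyapunov matrix certifies a rate below $\lambda$ for $\mathcal A$. This gives (i).

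A function $V$ as in (ii) cannot increase in any single step of any system in $\Sigma_0$, and feedback has no effect on these systems. So $V$ is nonincreasing along the cycle above, scaled by $\lambda'$. Since $\lambda'\chi_n>1$, this trajectory diverges from arbitrarily small initial states. That contradicts the bounds on $V$. ∎

Theorems 2 and 3 together answer our question.

**Corollary 1.** *Fix $\mathbb P$ with $n_p\ge1$, fix $n_u$, and let $n\ge6$. The least constant $c_n$ such that $\inf_{\mathcal K}\gamma_B\le c_n\inf_{\mathcal K}\rho$ for all data satisfying Assumption 1 obeys*
$$\frac19\,\frac n{\ln n}\le c_n\le2000\sqrt{1+n_p}\,\frac n{\ln n}.$$
*The same holds with $\gamma_S$ in place of $\gamma_B$.*

**Remark 4 (On the mechanism).** The loop (9) contains the filter $(1+z)^d$ and its inverse, separated by a scheduled reset on one side and by $\delta$ on the other. A constant $\delta$ lets the two filters cancel, much as a constant uncertainty commutes with a dynamic scaling [10]. A shared Lyapunov function must tolerate a varying $\delta$, and so cannot use this cancellation. The Lyapunov function constructed for (9) is a quadratic form in $(\xi-\delta\zeta,\zeta)$. It is thus biquadratic in the state and the *unknown system*, and independent of the scheduling.

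## VII. Conclusions

For a fixed number of scheduling variables, parameter variation and noise each cost the biquadratic test a bounded factor in decay rate. Together they cost a factor of order $n/\log n$ in the worst case. No dependence of a shared Lyapunov function on the current state and scheduling removes this loss, and the biquadratic test stays within $\sqrt2$ of the constant-matrix test.

These results concern decay rates, and do not bound ratios of admissible noise levels. Two questions remain open: the sharp dependence on $n_p$, and whether a tractable test with system-dependent Lyapunov functions can lose a factor independent of $n$.

## Appendix

### A. Proof of Lemma 5

We may assume $b\ne0$. We join $C$ to $C+bc$ by a path of systems, each with its own Lyapunov matrix, and bound $(1-g)^{-1}$ by the length of that path.

*Step 1: Growth along a path.* Let $N^s=C+bc^s$ be a piecewise smooth path on which $c^s$ runs from $0$ to $c$. Suppose that $\mathcal T_{N^s}(X_s)\preceq X_s$ for a continuous family $X_s\succ0$. Define
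$$\beta_s:=b^\top X_s^{-1}b,\qquad\sigma(s)^2:=\beta_s\,\mathcal T_{\dot c^s}(X_s).$$
Put $\xi^s=(I-N^s(z))^{-1}b$, $f^s=1+c^s(z)\xi^s$ and $h^s=\dot c^s(z)\xi^s$.

From $(I-C(z))\xi^s=bf^s$ we obtain $\xi^s=(I-C(z))^{-1}bf^s$. Thus $f^s$ starts at $1$. At the end of the path it satisfies $f=1+gf$, that is, $f=(1-g)^{-1}$.

Differentiating the resolvent gives $\dot\xi^s=\xi^sh^s$. Multiplying by $I-C(z)$ yields $b\dot f^s=bf^sh^s$, so $\dot f^s=f^sh^s$.

Since $bb^\top\preceq\beta_sX_s$, we have for $k\ge1$
$$|h^s_{[k]}|^2=\mathcal T_{\dot c^s}\mathcal T_{N^s}^{k-1}(bb^\top)\le\sigma(s)^2.$$
As $h^s_\emptyset=0$, this gives $\|h^s\|_{1/2}\le\sigma(s)$. Grönwall's inequality, applied to each truncation of $f^s$ by degree, shows that
$$\|(1-g)^{-1}\|_{1/2}\le\exp\int\sigma(s)\,ds.\tag{10}$$

*Step 2: The path.* Let $X_0$ and $X_1$ certify mean-square stability of $C$ and $C+bc$. For $s\in[0,1]$, put
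$$X_s=(1-s)X_0+sX_1,\qquad\eta_s=X_s^{-1}b/\beta_s,\qquad Q_s=I-b\eta_s^\top.$$
Because $Q_sb=0$, the matrix $N^s:=Q_sC$ also equals $Q_s(C+bc)$. Therefore
$$\mathcal T_{N^s}(X_s)=Q_s\big((1-s)\mathcal T_C(X_0)+s\mathcal T_{C+bc}(X_1)\big)Q_s^\top\preceq Q_sX_sQ_s^\top=X_s-bb^\top/\beta_s\preceq X_s.$$

Our path runs straight from $C$ to $N^0$ with the matrix $X_0$, follows $N^s$, and then runs straight from $N^1$ to $C+bc$ with the matrix $X_1$. Each piece is parametrized by a unit interval. On the straight pieces, the Lyapunov inequality holds by convexity.

On the first piece, $\sigma^2=\beta_0\eta_0^\top\mathcal T_C(X_0)\eta_0\le\beta_0\eta_0^\top X_0\eta_0=1$. The last piece is identical in form. Together they contribute at most 2 to the integral in (10).

*Step 3: Length of the middle piece.* Here $c^s=-\eta_s^\top C$. From $\eta_s^\top b=1$ we get $\dot\eta_s^\top b=0$, and so $\dot c^s=-\dot\eta_s^\top N^s$. Hence $\sigma^2\le\beta_s\dot\eta_s^\top X_s\dot\eta_s$.

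A change of state coordinates leaves $g$ unchanged, so we may assume $X_s=\operatorname{diag}(x_j)$ with $x_j=1+s\,d_j>0$. For the indices with $b_j\ne0$, put $\pi_j=b_j^2/(x_j\beta_s)\in(0,1]$. The corresponding entries of $\eta_s$ are $\pi_j/b_j$, and the others vanish. Therefore
$$\sigma^2\le\sum_j\frac{\dot\pi_j^2}{\pi_j},\qquad\text{so}\qquad\sigma\le2\sum_j\Big|\frac{d}{ds}\sqrt{\pi_j}\Big|.$$
For fixed $j$, the variable $t=s/x_j$ increases with $s$, and
$$\frac1{\pi_j}=\sum_l\frac{b_l^2}{b_j^2}\,\frac1{1+(d_l-d_j)t}.$$
The denominators equal $x_l/x_j>0$, so this expression is convex in $t$. Hence $\sqrt{\pi_j}$ is unimodal with values in $[0,1]$, and its total variation is at most 2. The middle piece thus contributes at most $4n$, and (10) proves the lemma. ∎

### B. Proof of Lemma 6

We use Rota's construction [14] to make $g$ similar to a contraction. We then bound the similarity by an estimate of Harnack type (see [16] for related inequalities).

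Let $\mathcal F$ be the Hilbert space of series with $|f|<\infty$, and let $\Lambda_fh:=fh$. Then $|f|\le\|\Lambda_f\|\le\|f\|_1$. A bounded self-adjoint operator $T$ on $\mathcal F$ is *multi-Toeplitz* if $\langle T(fz_i),hz_j\rangle$ equals $\langle Tf,h\rangle$ for $i=j$ and vanishes for $i\ne j$. Bounded operators $\Lambda_f^*\Lambda_f$ and their convergent sums have this property.

*Step 1: Factorization.* Every multi-Toeplitz $T\succeq I$ equals $\Lambda_\psi^*\Lambda_\psi$ for a series $\psi$ such that $\Lambda_\psi$ and $\Lambda_{\psi^{-1}}$ are bounded. This is due to Popescu [15], and we include the short proof.

Put $[f,h]=\langle Tf,h\rangle$, and let $\phi$ be a multiple of $T^{-1}1$ with $[\phi,\phi]=1$. Then $[\phi,h]$ is a fixed nonzero multiple of $h_\emptyset$. In particular, $\phi_\emptyset\ne0$.

Cancelling common last letters shows that the series $\phi z^\alpha$ are orthonormal for $[\cdot,\cdot]$. They are also complete: if $\alpha$ is a shortest word with $h_\alpha\ne0$, the same cancellation gives $[\phi z^\alpha,h]\ne0$. So $\Lambda_\phi$ is unitary from $\mathcal F$ onto $(\mathcal F,[\cdot,\cdot])$, and $\psi=\phi^{-1}$ works.

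*Step 2: Similarity.* Let $T=\sum_{j\ge0}\Lambda_{g^j}^*\Lambda_{g^j}$. By hypothesis, $I\preceq T\preceq2^JI$. Factor $T=\Lambda_{\psi_0}^*\Lambda_{\psi_0}$.

Since $\Lambda_g^*T\Lambda_g=T-I$, the series $h:=\psi_0g\psi_0^{-1}$ satisfies $|h|\le\|\Lambda_h\|\le1$. It has no constant term, so $\|h\|_r\le r/(1-r)$. Hence
$$\|g\|_r\le\frac r{1-r}\,\|\psi_0\|_r\|\psi_0^{-1}\|_r.\tag{11}$$

*Step 3: Splitting the similarity.* Put $T_l=T+(2^l-1)I$ for $0\le l\le J$, and $T_{J+1}=2^{J+1}I$. Then $T_l\preceq T_{l+1}\preceq2T_l$. Factor $T_l=\Lambda_{\psi_l}^*\Lambda_{\psi_l}$, with $\psi_{J+1}$ a constant.

The ratios $f_l:=\psi_{l+1}\psi_l^{-1}$ satisfy $I\preceq\Lambda_{f_l}^*\Lambda_{f_l}\preceq2I$. So $|f_l|\le\sqrt2$ and $|f_l^{-1}|\le1$, and the constant term $a_l$ of $f_l$ obeys $1\le|a_l|\le\sqrt2$.

Both $f_l/a_l$ and its inverse therefore have constant term 1 and norm at most $\sqrt2$. Each of their homogeneous parts then has norm at most 1, which gives
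$$\|f_l\|_r\|f_l^{-1}\|_r\le(1-r)^{-2}.$$
Finally, $\psi_0=f_0^{-1}\cdots f_J^{-1}\psi_{J+1}$, so $\|\psi_0\|_r\|\psi_0^{-1}\|_r\le(1-r)^{-2J-2}$. Substituting this in (11) proves the lemma. ∎
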